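# THE DIMENSION-FREE MINIMAX ERROR OF STOCHASTIC APPROXIMATION WITH DEPENDENT NOISE UNDER A ONE-SIDED CONDITION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

In the method of Robbins and Monro [15] one chooses a point $x$ at each instant $n$ and is shown the single vector $\Phi_n(x)=\Phi_n(x,Y_n)$. The aim is to find the root $\theta_n$ of its expectation, and the classical recursion is

$$X_n=X_{n-1}-a_n\Phi_n(X_{n-1}).\tag{1.1}$$

Watanabe [16] proved that (1.1) follows a slowly moving root almost surely when the $Y_n$ are dependent and $\Phi_n(x,y)=A_n(y)(x-\theta_n)+\Gamma_n(y)$, the matrices $A_n(y)$ being non-negative with uniformly positive means. He used two conditions on the dependence. One keeps the uniform mixing coefficient $\phi$ between past and future away from 1. The other involves only two observations at a time:

$$\sum_{i\ge1}\rho_i^{1/2}<\infty,\qquad \rho_i=\sup_m\phi(Y_m,Y_{m+i}).\tag{1.2}$$

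He also called for an extension to coefficients which depend on $x$.

Later work on dependent noise relies either on regularity in $x$ or on mixing of the observations. Results of the first kind include those of Kouritzin and Sadeghi [8] for linear fields, and of Chandak, Yadav, Ozgur and Bambos [2] for strongly monotone Lipschitz fields with long-range dependent noise. Those of the second kind include [3], [4] and [5], which impose Markov or mixing-type hypotheses. This leaves the question of how accurately a root can be found when neither is available, and whether (1.1) is then the right procedure.

We let $A_n$ depend on $x$ in an arbitrary way, keeping only its positivity and a growth bound. The basic case is

$$\Phi_n(x)=\lambda(x-\theta_n)+G_n(x)+\Gamma_n,\qquad \langle G_n(x),x-\theta_n\rangle\ge0,\qquad \|G_n(x)\|\le B,\quad\|\Gamma_n\|\le B,\tag{1.3}$$

in a Hilbert space, with $\lambda,B>0$. It covers the subgradients of every Lipschitz convex loss with a quadratic penalty. We assume no continuity of the random maps $G_n$ and nothing about their dependence. The noise $\Gamma_n$ at the root satisfies

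$$\big\|\mathrm E[\Gamma_{s+1}+\dots+\Gamma_{s+m}\mid\mathcal F_s]\big\|_2\le\sigma(m),\tag{1.4}$$

where $\mathcal F_s$ contains the past, $\sigma(m)$ is non-decreasing, $\sigma(m)/m$ is non-increasing and $\sigma(1)\le B$. For $N=2^J$ put

$$\delta(N)=\frac1{\lambda\sqrt N}\Big(B+\sum_{j=1}^J2^{-j/2}\sigma(2^j)\Big).\tag{1.5}$$

Suppose that the root moves by at most $\Delta\le B/\lambda$ per step. Our main result is that, in infinite dimension, the minimax root mean square error at time $n$ over all procedures is

$$\min_{N=2^J\le n}\{\delta(N)+N\Delta\}$$

up to absolute constants (Theorem 3.2). It is attained by a recursion which stores $O(\log n)$ vectors and takes each step from a combination of averages of past iterates over all dyadic time scales.

Thus a fixed root can be found at the rate $n^{-1/2}$, uniformly over the class, if and only if $\sum\sigma(m)m^{-3/2}<\infty$. This is the condition of Maxwell and Woodroofe [10] for the central limit theorem. The recursion (1.1) is not optimal. With any non-random gains $0<a_n\le1/\lambda$ and any convex averaging of the iterates, such as that of Polyak and Juditsky [14], it misses the rate $n^{-1/2}$ as soon as $\sigma$ is unbounded (Theorem 3.3). For $\sigma(m)=Bm^\gamma$ and a fixed root the orders are as follows.

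| | minimax error | lower bound for (1.1) |
|---|---|---|
| $0<\gamma<1/2$ | $n^{-1/2}$ | $n^{-(1-\gamma)/(2-\gamma)}$ |
| $\gamma=1/2$ | $n^{-1/2}\log n$ | $n^{-1/3}$ |
| $1/2<\gamma<1$ | $n^{-(1-\gamma)}$ | $n^{-(1-\gamma)/(2-\gamma)}$ |

The middle row is the case of Watanabe's condition (1.2). Both of its entries persist when the $Y_n$ are pairwise independent (Theorem 3.4).

The upper bound is proved for a wider class, in which the positivity is strict only in conditional mean, and it gives almost sure convergence under a summability condition (Theorem 3.1). It does not contain the theorem of [16], which allows growing moments and uses unconditional means. Our lower bounds use fields which change with time, as in [16]. Except in Theorem 3.3, they also use a dimension which grows with $n$.

Several ingredients have known origins. Iteration from an average of past points goes back to Mann [9], proximal terms with several centres occur in Allen-Zhu [1], and restarts on doubling blocks occur in Hazan and Kale [6]. The sum in (1.5) is the one in the maximal inequality of Peligrad and Utev [13]. The minimax lower bounds combine the method of revealing one direction at a time, due to Nemirovsky and Yudin [12] and used in randomized form in [17], with the kernel behind Menchoff's example for orthogonal series [11].

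Section 2 gives the problem, the procedure and three lemmas. The four theorems are proved in Section 3. Section 4 returns to the two applications considered in [16].

## 2. Formulation and Preliminaries

Let $H$ be a real separable Hilbert space and $(\Omega,\mathcal A,P)$ a probability space with a filtration $(\mathcal F_n)_{n\ge0}$. The observation $Y_n$ is $\mathcal F_n$-measurable, the map $\Phi_n(\cdot,\cdot)$ is jointly measurable, and the points $\theta_n\in H$ are non-random, with $\theta_0=\theta_1$. The choice $\mathcal F_0=\mathcal A$ is allowed. We write $\|\xi\|_2=(\mathrm E\|\xi\|^2)^{1/2}$. The letters $c$ and $K$ denote positive absolute constants.

**PROBLEM.** At each instant $t\le n$ choose a point $U_t$ and observe $\Phi_t(U_t)$. Then give an estimate $\hat\theta_n$ of $\theta_n$.

By a *procedure* we mean any rule which makes these choices as measurable functions of the earlier responses and of independent randomization. We shall use the following one. Its parameters are numbers $0<\lambda\le L$ and a power of two $h$. For (1.3) they are $L=\lambda$ and $h=1$.

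**PROCEDURE.** Divide time into blocks $(n_{i-1},n_i]$, $n_0=0$, whose lengths $N_i$ are powers of two with $N_i\ge2^{11}hL^2/\lambda^2$. Start from a square integrable $\mathcal F_0$-measurable vector $\hat\theta_0$.

In a block of length $N=2^J$, number the instants $t=1,\dots,N$, and let $X_0$ be the current estimate. Choose a probability vector $(p_0,\dots,p_J)$ and put

$$\mu_j=\frac{\lambda Np_j}{128\cdot2^j}+\frac{16L^2}{\lambda}\,1_{\{2^j=h\}},\qquad \mu=\sum_{j=0}^J\mu_j .\tag{2.1}$$

The intervals of *level* $j$ are the sets $(l2^j,(l+1)2^j]$. Let $\bar X_t^j$ be the mean of the $X_s$ over the interval of level $j$ immediately before the one containing $t$, and let $\bar X^j_t=X_0$ if $t\le2^j$. Define

$$U_t=\frac1\mu\sum_{j=0}^J\mu_j\bar X_t^j,\qquad X_t=U_t-\frac1\mu\Phi_t(U_t).\tag{2.2}$$

At the end of the block replace the estimate by $N^{-1}\sum_tU_t$. We denote by $\hat\theta_n$ the estimate held at time $n$.

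The lemmas below are needed for the lower bounds.

**LEMMA 2.1.** *Let $\sigma\ge0$ be non-decreasing with $\sigma(m)/m$ non-increasing, and put $d_j=2^{-j/2}\sigma(2^j)$. For every $J$ there is a set $\mathcal J\subset\{1,\dots,J\}$ such that*

$$\sum_{j=1}^Jd_j\le13\sum_{j\in\mathcal J}d_j,\qquad \sum_{j\in\mathcal J}\sigma(2^j)\min(1,m2^{-j})\le13\,\sigma(m)\quad(m\ge1).$$

**PROOF.** Put $q=2^{-1/4}$, so that $2/(1-q)<13$. Let $\mathcal J$ consist of the $j$ with $d_j\ge q^{|l-j|}d_l$ for all $1\le l\le J$. Given $i$, choose $j$ to maximize $q^{|i-j|}d_j$. Then $d_i\le q^{|i-j|}d_j$, and the triangle inequality shows that $j\in\mathcal J$. Summation over $i$ gives the first assertion.

If $l$ is the largest element of $\mathcal J$ with $2^l\le m$, then for $j\le l$

$$\sigma(2^j)\le q^{l-j}\sigma(2^l)\le q^{l-j}\sigma(m).$$

If $l$ is the smallest element of $\mathcal J$ with $2^l>m$, then for $j\ge l$

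$$m2^{-j}\sigma(2^j)\le q^{j-l}m2^{-l}\sigma(2^l)\le q^{j-l}\sigma(m).$$

The two geometric series give the second assertion. ∎

**LEMMA 2.2.** *Let $V$ be a Euclidean space and $V'$ a subspace of dimension at most $n$. Let $O$ be a uniformly distributed linear isometry of $V$ into a subspace of $H$ of dimension $M>n+\dim V$. If the random vector $U\in H$ is a function of $O|_{V'}$ and of variables independent of $O$, then for $\kappa>0$*

$$P\{\operatorname{dist}(O^*U,V')>\kappa\|U\|\}\le\frac{\dim V}{\kappa^2(M-n)} .$$

**PROOF.** Condition on $O|_{V'}$ and the independent variables. For a unit vector $v\perp V'$, the vector $Ov$ is uniform on the unit sphere of a space of dimension at least $M-n$. Hence $\langle U,Ov\rangle^2$ has conditional mean at most $\|U\|^2/(M-n)$. Sum over an orthonormal basis of $V\ominus V'$ and use Markov's inequality. ∎

**LEMMA 2.3.** *Let $\xi_1,\dots,\xi_n$ be vectors of a Euclidean space $V_0$ whose Gram matrix is at most $b^2I$, $b>0$. There exist the following objects.*

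(i) *A finite set $\mathbb F$, a function $\chi:\mathbb F\to\{\pm1\}$ of mean zero, and $\mathbb F$-valued functions $Y_1,\dots,Y_n$ of a uniform point $\omega\in\mathbb F^2$, such that $\omega\mapsto(Y_s,Y_t)$ is a bijection for $s\ne t$. In particular the $Y_t$ are uniform and pairwise independent.*

(ii) *A Euclidean space $V\supset V_0$, vectors $\zeta_t\perp V_0$ with $\|\xi_t+\zeta_t\|=b$, and orthonormal vectors $\tau_{t,y}$ $(t\le n,\ y\in\mathbb F)$ orthogonal to $V_0$ and to all $\zeta_t$.*

(iii) *Orthogonal maps $S_\omega$ of $V$ with $S_\omega(\xi_t+\zeta_t)=\chi(Y_t)(\xi_t+\zeta_t)$, which fix the $\tau_{t,y}$ and every vector of $V_0$ orthogonal to all $\xi_t$.*

**PROOF.** Take a finite field $\mathbb F$ of characteristic 2 with distinct elements $\beta_1,\dots,\beta_n$. Put $Y_t=\omega_1+\beta_t\omega_2$, and let $\chi$ be a non-trivial additive character. In a new orthogonal summand choose $\zeta_t$ whose Gram matrix is $b^2I$ minus that of the $\xi_t$. Put the $\tau_{t,y}$ in a further summand. The vectors $\xi_t+\zeta_t$ are orthogonal, so we may define $S_\omega$ on them as in (iii), and as the identity on their orthogonal complement. ∎

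## 3. Main results

**ASSUMPTIONS.**

(A) $\sigma(m)\ge0$ is non-decreasing, $\sigma(m)/m$ is non-increasing, and $\sigma(1)\le B$.

(B1) There are $\mathcal F_n$-measurable vectors $\Gamma_n$ and self-adjoint operators $0\le\Lambda_n\le LI$ such that for all $x$

$$\langle\Phi_n(x)-\Gamma_n,\ x-\theta_n\rangle\ge\langle\Lambda_n(x-\theta_n),\ x-\theta_n\rangle .$$

(B2) $\|\Gamma_n\|\le B_n$ and $\|\Phi_n(x)-\Gamma_n\|\le B_n+L\|x-\theta_n\|$ for all $x$, where $\mathrm EB_n^2\le B^2$.

(B3) $\mathrm E[\Lambda_{s+1}+\dots+\Lambda_{s+h}\mid\mathcal F_s]\ge h\lambda I$ for all $s\ge0$.

(C) The inequality (1.4) holds for all $s\ge0$ and $m\ge1$.

**REMARKS.** (1) The fields (1.3) satisfy (B1) to (B3) with $\Lambda_n=\lambda I$, $L=\lambda$, $h=1$ and $B_n=B$.

(2) Martingale differences satisfy (C) with $\sigma=0$. When $\mathcal F_0=\mathcal A$, (C) is a bound on the second moments of partial sums.

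(3) Let $\Gamma_n$ be a centred function of $Y_n$ with $\|\Gamma_n\|_2\le B$, and assume (1.2). Ibragimov's inequality $|\mathrm{Cov}(\xi,\eta)|\le2\phi^{1/2}\|\xi\|_2\|\eta\|_2$ (see [7]), applied in each coordinate, gives $|\mathrm E\langle\Gamma_s,\Gamma_{s+i}\rangle|\le2\rho_i^{1/2}B^2$. So (C) holds with $\mathcal F_0=\mathcal A$ and

$$\sigma(m)=B\min(m,\sqrt{Tm}),\qquad T=1+4\sum_i\rho_i^{1/2}.$$

Put $d_0=B$ and $d_j=2^{-j/2}\sigma(2^j)$ for $j\ge1$. For the $i$-th block, with its own $J$ and $(p_j)$, define

$$\delta_i^2=\frac1{\lambda^2N_i}\sum_{j=0}^J\frac{d_j^2}{p_j},\qquad \Delta_i=\max_{n_{i-1}<n\le n_i}\|\theta_n-\theta_{n-1}\|.$$

We take $p_j>0$ whenever $d_j>0$, and read $0/0$ as $0$. The choice of $p_j$ proportional to $d_j$ gives $\delta_i=\delta(N_i)$.

**THEOREM 3.1.** *Assume* (A), (B1) *to* (B3) *and* (C). *Then the procedure* (2.2) *satisfies*

$$\mathrm E\|\hat\theta_{n_i}-\theta_{n_i}\|^2\le\tfrac14\mathrm E\|\hat\theta_{n_{i-1}}-\theta_{n_{i-1}}\|^2+K\delta_i^2+3N_i^2\Delta_i^2.\tag{3.1}$$

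*Suppose further that $\sum\delta_i^2<\infty$, and that either* (a) $\sum N_i^2\Delta_i^2<\infty$, *or* (b) $\mathcal F_0=\mathcal A$ *and* $N_i\Delta_i\to0$. *Then $\|\hat\theta_n-\theta_n\|\to0$ a.s.*

**PROOF.** We work in one block, in its own numbering, and write $\Delta=\Delta_i$ and $\Phi_t=\Phi_t(U_t)$. By (B2) all the vectors below are square integrable. Put $e_t=X_t-\theta_t$ and $z_t=U_t-\theta_t$. Form $\bar e_t^j$ from the $e_s$ as $\bar X_t^j$ was formed from the $X_s$, and set

$$u_t^j=\bar e_t^j-z_t,\qquad Z=\sum_t\|z_t\|^2,\qquad \mathcal E=\sum_t\sum_j\mu_j\|u_t^j\|^2,\qquad \mathcal I=\sum_j2^j\mu_j .$$

By (2.1) and the lower bound on $N$, we have $\mathcal I\le\lambda N/64$. For $t$ in an interval $(s,s+2^j]$ of level $j$ let

$$\Gamma_t^j=2^{-j}\,\mathrm E[\Gamma_{s+1}+\dots+\Gamma_{s+2^j}\mid\mathcal F_s].$$

We make three claims. In them $W_1$ and $W_2$ have mean zero, and they vanish when $\mathcal F_0=\mathcal A$.

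(I) $\displaystyle\ \mathcal E+2\sum_t\langle\Phi_t,z_t\rangle\le\mathcal I\|e_0\|^2+\mu^{-1}\sum_t\|\Phi_t\|^2+4\Delta\mathcal I\sum_t\|z_t\|.$

(II) $\displaystyle\ \sum_t\langle\Phi_t-\Gamma_t,z_t\rangle\ge\frac\lambda4Z-\frac18\mathcal E+W_1.$

(III) $\displaystyle\ \sum_t\langle\Gamma_t,z_t\rangle=\sum_t\Big\{\sum_{j=1}^J\langle\Gamma_t^j-\Gamma_t^{j-1},u_t^j\rangle+\langle\Gamma_t^J,z_t\rangle\Big\}+W_2.$

**PROOF OF (I).** From (2.2),

$$\mu\|e_t\|^2=\mu\|z_t\|^2-2\langle\Phi_t,z_t\rangle+\mu^{-1}\|\Phi_t\|^2 .$$

Expansion of $\bar e_t^j=z_t+u_t^j$ gives

$$\mu\|z_t\|^2=\sum_j\mu_j\|\bar e_t^j\|^2-\sum_j\mu_j\|u_t^j\|^2-2\Big\langle z_t,\sum_j\mu_ju_t^j\Big\rangle .$$

The vector $u_t^j$ differs from $\bar X_t^j-U_t$ by at most $2^{j+1}\Delta$, and $\sum_j\mu_j(\bar X_t^j-U_t)=0$. Hence $\|\sum_j\mu_ju_t^j\|\le2\Delta\mathcal I$. By convexity,

$$\sum_{t=1}^N\|\bar e_t^j\|^2\le2^j\|e_0\|^2+\sum_{t=1}^N\|e_t\|^2 .$$

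On summing over $t$, the terms $\mu\sum_t\|e_t\|^2$ cancel and (I) remains.

**PROOF OF (II).** Let $h=2^k$. By (B1),

$$\langle\Phi_t-\Gamma_t,z_t\rangle\ge\langle\Lambda_tz_t,z_t\rangle\ge\tfrac12\langle\Lambda_t\bar e_t^k,\bar e_t^k\rangle-L\|u_t^k\|^2 .$$

On an interval $(s,s+h]$ of level $k$ the vector $\bar e_t^k$ is constant and $\mathcal F_s$-measurable. Replace the sum of the $\Lambda_t$ over each such interval by its conditional expectation, and call the total difference $W_1$. By (B3), the left side of (II) is then at least

$$\frac\lambda2\sum_t\|\bar e_t^k\|^2-L\sum_t\|u_t^k\|^2+W_1 .$$

It remains to use $\|\bar e_t^k\|^2\ge\frac12\|z_t\|^2-\|u_t^k\|^2$ and $L+\lambda/2\le\mu_k/8$.

**PROOF OF (III).** Write

$$z_t=(z_t-\bar e_t^0)+\sum_{j=0}^{J-1}(\bar e_t^j-\bar e_t^{j+1})+\bar e_t^J .$$

The first term is $\mathcal F_{t-1}$-measurable. The $j$-th difference is constant and $\mathcal F_s$-measurable on each interval $(s,s+2^j]$ of level $j$. The last term equals $e_0$. In the inner products with these terms we may therefore replace $\Gamma_t$ by $\Gamma_t^0$, $\Gamma_t^j$ and $\Gamma_t^J$ respectively. The sum over $t$ changes by a variable $W_2$ of the stated kind. Substitution of $\bar e_t^j=z_t+u_t^j$ and summation by parts in $j$ give (III).

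We now combine the claims. We have

$$2|\langle\Gamma_t^j-\Gamma_t^{j-1},u_t^j\rangle|\le\frac{\mu_j}2\|u_t^j\|^2+\frac2{\mu_j}\|\Gamma_t^j-\Gamma_t^{j-1}\|^2,\qquad 2|\langle\Gamma_t^J,z_t\rangle|\le\frac\lambda8\|z_t\|^2+\frac8\lambda\|\Gamma_t^J\|^2,$$

$$\frac{\|\Phi_t\|^2}\mu\le\frac{8B_t^2}\mu+\frac\lambda8\|z_t\|^2,\qquad 4\Delta\mathcal I\|z_t\|\le\frac\lambda8\|z_t\|^2+\frac{32\Delta^2\mathcal I^2}\lambda .$$

The third inequality uses (B2) and $\mu\ge16L^2/\lambda$. All the terms in $u_t^j$ are absorbed by $\mathcal E$ in (I). With $W=-2(W_1+W_2)$ we obtain

$$\frac\lambda8Z\le\mathcal I\|e_0\|^2+\frac{32N\Delta^2\mathcal I^2}\lambda+Q+W,$$

$$Q=\sum_t\Big\{\frac{8B_t^2}\mu+\sum_{j=1}^J\frac2{\mu_j}\|\Gamma_t^j-\Gamma_t^{j-1}\|^2+\frac8\lambda\|\Gamma_t^J\|^2\Big\}.$$

The new estimate has squared error at most $2Z/N+2N^2\Delta^2$. Consequently

$$\|\hat\theta_{n_i}-\theta_{n_i}\|^2\le\frac14\|e_0\|^2+3N^2\Delta^2+\frac{16}{\lambda N}(Q+W).\tag{3.2}$$

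By (A) and (C), $\|\Gamma_t^j-\Gamma_t^{j-1}\|_2\le3\cdot2^{-j/2}d_j$ and $\|\Gamma_t^J\|_2\le N^{-1/2}d_J$. Together with (2.1), this gives $\mathrm E[16Q/(\lambda N)]\le K\delta_i^2$, which proves (3.1).

In case (a), (3.1) shows that the mean square errors at the times $n_i$ are summable, so these errors tend to zero a.s. In case (b) we have $W=0$, and the non-negative variables $Q/N$ of the successive blocks have summable means. They tend to zero a.s., and (3.2) gives the same conclusion. Within the $i$-th block the root moves by at most $N_i\Delta_i\to0$, so the convergence holds along all $n$. ∎

**REMARKS.** (4) Let the root be fixed, let the block lengths double, and take $p_j$ proportional to $d_j$. Since $\delta(N/2)^2\le2\delta(N)^2$, iteration of (3.1) gives

$$\mathrm E\|\hat\theta_{n_i}-\theta\|^2\le4^{-i}\mathrm E\|\hat\theta_0-\theta\|^2+2K\delta(N_i)^2 .$$

The sequence $\lambda\delta(2^J)$ is the convolution of $(2^{-j/2}d_j)$ with $(2^{-j/2})$. Hence $\hat\theta_n\to\theta$ a.s. whenever $\sum\sigma(m)^2m^{-3}<\infty$.

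(5) The equal weights $p_j=1/(J+1)$ need no knowledge of $B$ or $\sigma$. They always give $\delta_i\le\sqrt{J+1}\,\delta(N_i)$, and they give $\delta_i=\delta(N_i)$ when $\sigma(m)=B\sqrt m$.

We turn to optimality. Let $\mathcal P(\lambda,B,\sigma,\Delta)$ be the class of problems of the form (1.3) whose noise is adapted, is centred and satisfies (C), and whose roots satisfy $\|\theta_{t+1}-\theta_t\|\le\Delta$. For a class $\mathcal P$ put

$$R_n(\mathcal P)=\inf_{\text{procedures}}\ \sup_{\mathcal P}\ \|\hat\theta_n-\theta_n\|_2 .$$

**THEOREM 3.2.** *Let $\dim H=\infty$, assume* (A), *and let $0\le\Delta\le B/\lambda$. For every $n\ge1$,*

$$c\,\varepsilon_n\le R_n(\mathcal P(\lambda,B,\sigma,\Delta))\le K\varepsilon_n,\qquad \varepsilon_n=\min_{N=2^J\le n}\{\delta(N)+N\Delta\}.$$

*The lower bound remains true if each $\Phi_t$ is required to be a subgradient of a $\lambda$-strongly convex function.*

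**PROOF.** *Upper bound.* Fix $N=2^J\le n$. By (1.3), the vector $-\Phi_s(0)/\lambda$ is within $2B/\lambda$ of $\theta_s$. If $N<2^{12}$, use it with $s=n$. Otherwise use it to start (2.2) on blocks of lengths $2^{11},2^{12},\dots,N/2$ which end at time $n$, with $p_j$ proportional to $d_j$. Iteration of (3.1), as in Remark (4), bounds the error by $K(\delta(N)+N\Delta)$.

*Lower bound.* We first treat a window of $N=2^J$ instants $t=1,\dots,N$. The idea is to let the noise cancel the part of $G_t$ which would reveal the root.

*Step 1: the vectors.* Let $V$ have the orthonormal basis $\eta_s$, $-2N<s\le2N$, and let $P_t$ be the projection on the span of $\{\eta_s:s\ge t\}$. Take numbers $c_1,\dots,c_N\ge0$ such that the vectors

$$\xi_t=\sum_{l=1}^Nc_l(\eta_{t-l}-\eta_{t+l})$$

have norm at most $B/4$. Let either $\alpha_t\equiv1$ or $\alpha_t=t/N$, and define

$$r=\frac{B/8+\sum_lc_l}{4\lambda\sqrt N},\qquad \vartheta=-\frac r{2\sqrt N}\sum_s\eta_s,\qquad \vartheta_t=\alpha_t\vartheta,$$

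$$w_t=\frac B8\eta_t-P_t(\xi_t-\lambda\vartheta_t),\qquad g_t=\xi_t-\lambda\vartheta_t+w_t,\qquad v=N^{-1/2}\sum_{s>N}\eta_s .$$

Then $\|\vartheta\|=r$ and $\xi_t\perp\vartheta$. The Schwarz inequality gives $\lambda r\le3B/32$, so $\|w_t\|\le B/2$. The vector $g_t$ involves only the $\eta_s$ with $s\le t$, and $w_t$ only those with $s\ge t$. The coefficients of $\frac B8\eta_t-P_t\xi_t$ add up to $4\lambda r\sqrt N$. Therefore

$$w_t\perp g_1,\dots,g_{t-1},\qquad -\langle w_t,\vartheta_t\rangle\ge\alpha_t\lambda r^2,\qquad v\perp g_1,\dots,g_N,\qquad\langle v,\vartheta\rangle=-\frac r2 .\tag{3.3}$$

*Step 2: the kernel.* With $\mathcal J$ from Lemma 2.1, choose

$$c_l=\frac1{104}\sum_{j\in\mathcal J}d_j2^{-j}1_{\{l\le2^j\}} .$$

Consider the sum of $2^{-j}\sum_{l\le2^j}(\eta_{t-l}-\eta_{t+l})$ over $m$ consecutive values of $t$. By the triangle inequality its norm is at most $2m2^{-j/2}$. Its coefficients are bounded by 1, and they vanish except at $4\cdot2^j$ or fewer indices near the two ends. So its norm is at most $2\cdot2^{j/2}\min(1,m2^{-j})$.

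By Lemma 2.1, any $m$ consecutive $\xi_t$ have a sum of norm at most $\sigma(m)/4$. In particular $\|\xi_t\|\le B/4$. The same lemma gives

$$c\,\delta(N)\le r\le\delta(N).\tag{3.4}$$

*Step 3: the fields.* Let $O$ be as in Lemma 2.2. Put $\nu(x)=\frac B4x/\|x\|$ for $\|x\|>r$, and $\nu(x)=0$ otherwise. Take $\theta_t=O\vartheta_t$ and $\Gamma_t=O\xi_t$, and with $w=w_t$ define

$$G_t(x)=\big(Ow+\nu(x)\big)\,1\Big\{\langle Ow,x-\theta_t\rangle+\frac B4(\|x\|-r)_+>0\Big\}.\tag{3.5}$$

This is a subgradient of the positive part of the convex function in braces. That positive part vanishes at $\theta_t$, so $\langle G_t(x),x-\theta_t\rangle\ge0$. Also $\|G_t(x)\|\le B$. Thus (1.3) holds.

When the indicator is 1, the response is

$$\lambda x+\nu(x)+Og_t .\tag{3.6}$$

Since $-\langle w,\vartheta_t\rangle>0$ and $\|x\|\le r+(\|x\|-r)_+$, there is $\kappa_0>0$, independent of $M$ and $O$, such that

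$$\text{the indicator in (3.5) is 1 whenever }|\langle Ow,x\rangle|\le\kappa_0\|x\|.\tag{3.7}$$

*Step 4: the error of a procedure.* Run any procedure with the responses (3.6). Its $t$-th point is a function of $Og_1,\dots,Og_{t-1}$ and of its randomization. By (3.3) and Lemma 2.2, for large $M$ the following holds with probability at least $1/2$:

$$|\langle Ow_t,U_t\rangle|\le\kappa_0\|U_t\|\ \text{ for all }t,\qquad |\langle Ov,\hat\theta\rangle|\le\|\hat\theta\|/8 .$$

On this event, (3.7) and induction show that the run coincides with the true run. Moreover $\|\hat\theta-O\vartheta\|\ge r/4$ there. This is clear if $\|\hat\theta\|>2r$, and otherwise it follows from the inner product with $Ov$.

So the mean square error is at least $r^2/32$, and the same is true conditionally on some value of $O\vartheta$. Under this conditional law the roots are non-random. The noise is centred, because $\xi_t\perp\vartheta$ and the law is invariant under the change of sign on the orthogonal complement of $O\vartheta$. With $Y_t=O$ and $\mathcal F_0=\mathcal A$, condition (C) holds by Step 2.

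*Step 5: the choice of $N$.* Suppose first that $N'\Delta<\delta(N')$, where $N'$ is the largest power of two not exceeding $n$. Use the first $n$ instants of the construction with $N=2N'$ and $\alpha_t\equiv1$. Here $\varepsilon_n\le2\delta(N')\le3\delta(N)$.

Otherwise let $N\le n$ be the least power of two with $N\Delta\ge\delta(N)$. Let $\Phi_t(x)=\lambda x$ and $\theta_t=0$ up to time $n-N$, and then use the construction with $\alpha_t=t/N$. By (3.4) the drift $r/N$ is at most $\Delta$. If $N\ge2$, then $\varepsilon_n\le2\delta(N/2)\le3\delta(N)$. If $N=1$, then $\varepsilon_n\le2\delta(1)$, because $\Delta\le B/\lambda$. In each case (3.4) completes the proof. ∎

The next theorem shows that no choice of gains in $(0,1/\lambda]$ makes (1.1) optimal.

**THEOREM 3.3.** *Let $\dim H\ge5$ and $n\ge2$, and assume* (A). *Let $X_0$ and the gains $0<a_t\le1/\lambda$ be non-random. There is a problem in $\mathcal P(\lambda,B,\sigma,0)$, whose fields are subgradients of $\lambda$-strongly convex functions, for which every convex combination $\hat\theta$ of the iterates $X_0,\dots,X_n$ of* (1.1) *satisfies*

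$$\|\hat\theta-\theta\|\ge\frac1{60\lambda}\max_{2\le m\le n}\min\Big\{\frac{\sigma(m)}m,\ \frac{Bm}n\Big\}.$$

**PROOF.** We may assume $X_0=0$ and $\sigma\ne0$. Fix $m$ and put $\lambda r=\frac1{16}\min\{\sigma(m)/m,\,Bm/n\}$. Take orthonormal vectors $u,u',u''$, and unit vectors $q_0,q_1,\dots$ orthogonal to them with $\|q_k-q_{k-1}\|\le2\pi/m$. Let $\theta=-ru'$. The field will turn the error along the $q_k$, while the noise pushes it outwards.

Call $t\ge2$ *active* if $a_t\lambda\ge1/(2n)$, and let $k(t)$ be the number of active instants up to $t$. Define

$$r_0=0,\qquad r_t=(1-a_t\lambda)r_{t-1}+a_t\lambda r\,1_{\{t\text{ active}\}},$$

so that $0\le r_t\le r$. Put $\xi_1=0$ and $w_1=-\lambda ru''$. At an active instant, with $q=q_{k(t)-1}$ and $q'=q_{k(t)}$, put

$$\xi_t=-2\lambda rq,\qquad w_t=\lambda r(q-u)+\frac{r_t}{a_t}(q-q').$$

At all other instants put $\xi_t=w_t=0$. Then $\|w_t\|\le\lambda r(\sqrt2+4\pi n/m)\le7B/8$. Take $\Gamma_t=\xi_t$ and, with $w=w_t$,

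$$G_t(x)=w\,1\{\langle w,x-\theta\rangle\ge0,\ x\ne\theta\}.\tag{3.8}$$

This is a subgradient of $\langle w,x-\theta\rangle_+$, and (1.3) holds.

Define $e_0=ru'$ and $e_t=(1-a_t\lambda)e_{t-1}-a_t(\xi_t+w_t)$. By induction, $e_t$ is the sum of $r_t(u+q_{k(t)})$ and a combination of $u'$ and $u''$. At an active instant we therefore have

$$\langle w_t,e_{t-1}\rangle=\frac{r_{t-1}r_t}{a_t}(1-\langle q,q'\rangle)\ge0,$$

and this inner product is zero at the other instants.

Let $\ell_t=\langle e_t,u+u'+u''\rangle$, so that $\ell_0=r$. At $t=1$ and at active instants, $\ell_t=(1-a_t\lambda)\ell_{t-1}+a_t\lambda r$. At the others, $\ell_t=(1-a_t\lambda)\ell_{t-1}\ge(1-\frac1{2n})\ell_{t-1}$. Hence $r/2\le\ell_t\le r$ for $t\le n$, and in particular $e_t\ne0$.

It follows that the indicator in (3.8) is 1 along the run and that $X_t-\theta=e_t$. Every convex combination of the $e_t$ has norm at least $r/(2\sqrt3)$.

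Finally let the $q_k$ run through the vertices of a regular $m$-gon centred at the origin of a plane. Any $l$ consecutive $\xi_t$ then have a sum of norm at most $2\lambda r\min(l,m)\le\sigma(l)$. Multiplying all the $q_k$ by one fair random sign makes the noise centred. ∎

The noise in these two examples is predictable. We now remove this feature when $\sigma(m)=B\sqrt m$. Let $\mathcal Q$ be the class of problems (1.3) with a fixed root in which $G_t(x)=G_t(x,Y_t)$, $\Gamma_t=\Gamma_t(Y_t)$ is centred, and $Y_1,\dots,Y_n$ are identically distributed and pairwise independent. For these observations all the coefficients in (1.2) vanish.

**THEOREM 3.4.** *Let $\dim H=\infty$ and $n\ge2$.*

(a) $\displaystyle c\,\frac{B\log n}{\lambda\sqrt n}\le R_n(\mathcal Q)\le K\,\frac{B\log n}{\lambda\sqrt n}.$

(b) *For any $X_0$ and gains as in Theorem 3.3, there is a problem in $\mathcal Q$ for which every convex combination of the iterates $X_0,\dots,X_n$ of* (1.1) *has error at least $cB\lambda^{-1}n^{-1/3}$.*

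**PROOF OF (a).** The upper bound follows from Theorem 3.2, since $\mathcal Q\subset\mathcal P(\lambda,B,B\sqrt m,0)$.

For the lower bound use Step 1 of that proof with $n<N\le2n$, $\alpha_t\equiv1$ and $c_l=B/(16l)$. The classical bound $|\sum_{l\le N}l^{-1}\sin ls|<2$ and Parseval's identity show that the Gram matrix of the $\xi_t$ is at most $(B/4)^2I$. We have $r\ge B\log N/(64\lambda\sqrt N)$.

Enlarge the space by Lemma 2.3 with $b=B/4$, and let $O$ be a random isometry of the enlarged space. Put $v_0=N^{-1/2}\sum_{s\le-N}\eta_s$. Every $S_\omega$ fixes $\vartheta$ and $v_0$. Take

$$\theta=O\vartheta,\qquad \Gamma_t(y)=\chi(y)\,O(\xi_t+\zeta_t).$$

Each response will carry a label $\tau_{t,Y_t}$, which a procedure cannot remove. Fix a small $\kappa>0$. At time $t$, say that $x$ *displays* the pair $(s,y')$, $s<t$, if $|\langle x,O\tau_{s,y'}\rangle|>\kappa\|x\|$. Define $G_t(x,y)$ by (3.5), with $w$ chosen as follows.

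*Case 1.* The point $x$ displays some pair. Take the first such pair $(s,y')$ in a fixed order, let $\omega'$ be the point with $Y_s(\omega')=y'$ and $Y_t(\omega')=y$, and put

$$w=S_{\omega'}w_t+\tfrac B8\tau_{t,y}.$$

*Case 0.* The point $x$ displays no pair. Put

$$w=\tfrac B4v_0-\chi(y)(\xi_t+\zeta_t)+\lambda\vartheta+\tfrac B8\tau_{t,y}.$$

In both cases $\|w\|\le3B/4$. The sign condition was checked pointwise in Step 3, so (1.3) holds. The number $-\langle w,\vartheta\rangle$ is at least $\lambda r^2$ in Case 1, and equals $Br/8-\lambda r^2\ge Br/32$ in Case 0. Hence (3.7) holds with one $\kappa_0$ for all these $w$.

Suppose the indicator is 1, and in Case 1 that $\omega'=\omega$. Then the response is (3.6) with $g_t$ replaced by

$$g_t^1=S_\omega(g_t+\zeta_t)+\tfrac B8\tau_{t,Y_t}\qquad\text{or}\qquad g_t^0=\tfrac B4v_0+\tfrac B8\tau_{t,Y_t}.$$

Both vectors have norm at most $B$.

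For each of the $2^n$ sequences of cases, run the procedure with these responses. Write $U_{n+1}$ for its estimate and $V_t$ for the span of the vectors $g_s^0$ or $g_s^1$ used at the times $s<t$. Apply Lemma 2.2 conditionally on $\omega$. For large $M$, with probability at least $1/2$,

$$\operatorname{dist}(O^*U_t,V_t)\le\kappa\|U_t\|\quad\text{for all }t\le n+1\text{ and all sequences of cases}.\tag{3.9}$$

We claim that on this event the true run is one of these runs. Assume that it is so before time $t$. The vectors $\tau_{s,y'}$ with $y'\ne Y_s$ are orthogonal to $V_t$, so $U_t$ can display only pairs $(s,Y_s)$.

If it displays one, then $\omega'=\omega$. By (3.3) we have $w\perp V_t$, and so $|\langle Ow,U_t\rangle|\le B\kappa\|U_t\|$.

If it displays none, expand the projection of $O^*U_t$ on $V_t$ in the spanning vectors. The inner products with the $\tau_{s,Y_s}$ show that each coefficient is at most $16\kappa\|U_t\|/B$ in absolute value. Hence $\|O^*U_t\|\le17n\kappa\|U_t\|$.

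If $17nB\kappa\le\kappa_0$, the indicator is 1 in either case, and the claim follows.

Finally $S_\omega v\perp V_{n+1}$ and $\langle S_\omega v,\vartheta\rangle=-r/2$. For $\kappa\le1/8$, (3.9) gives an error of at least $r/4$, as in Step 4. Some fixed value of $O$ therefore gives a mean square error of at least $r^2/32$. For fixed $O$ the problem belongs to $\mathcal Q$.

**PROOF OF (b).** Use the proof of Theorem 3.3 with $\sigma(l)=B\sqrt l$ and $m=\lceil n^{2/3}\rceil$, so that $\lambda r\ge cBn^{-1/3}$. This time let the $q_k$ move along quarter circles from each vector of an orthonormal sequence to the next, with $m$ equal steps on each arc. Then $q_k\perp q_l$ for $|k-l|\ge2m$. So the Gram matrix of the $\xi_t$ is at most $16\lambda^2r^2mI\le(B/4)^2I$.

Apply Lemma 2.3, identify its space $V$ with a subspace of $H$, and put $\Gamma_t(y)=\chi(y)(\xi_t+\zeta_t)$. Define $G_t(x,y)$ by (3.8) with $w=S_{\omega'}w_t+\frac B8\tau_{t,y}$. Here $\omega'$ is determined by $Y_t(\omega')=y$ and $Y_{t-1}(\omega')=y'$, where $y'$ is the first element with $\langle x,\tau_{t-1,y'}\rangle\ne0$. If there is none, or if $t=1$, take a fixed $\omega'$. Every $S_\omega$ fixes $u,u',u''$, and hence $w_1$.

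By induction, $X_t-\theta$ is the sum of $S_\omega e_t$, a combination of the $S_\omega\zeta_s$, and a combination of the $\tau_{s,Y_s}$, $s\le t$, in which $\tau_{t,Y_t}$ has a non-zero coefficient. Indeed, if this holds at time $t-1$, then $S_{\omega'}w_t=S_\omega w_t$ and $\langle w,X_{t-1}-\theta\rangle=\langle w_t,e_{t-1}\rangle\ge0$, so the indicator is 1. Thus $\langle X_t-\theta,u+u'+u''\rangle=\ell_t\ge r/2$ for all $t\le n$. ∎

**REMARK.** (6) For independent observations we may take $\sigma=0$, and the error is at most $KB/(\lambda\sqrt n)$. So the factor $\log n$ in (a) is the exact cost of assuming only pairwise independence in the class (1.3). The fields built for Theorem 3.4 satisfy the one-sided condition, but they need not be monotone.

## 4. Applications

**I. Learning a discriminant function.** Let $Y_n=(Z_n,C_n)$ consist of a pattern and its class $C_n=\pm1$. Its law may depend on $n$. Let $\varphi$ be a measurable map of the pattern space into the unit ball of $H$. In place of the least squares fit of [16] we take the support vector discriminant function $\langle\theta_n,\varphi(\cdot)\rangle$, where $\theta_n$ minimizes

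$$F_n(x)=\mathrm E\big(1-C_n\langle x,\varphi(Z_n)\rangle\big)_++\frac\lambda2\|x\|^2 .$$

The observable field is discontinuous:

$$\Phi_n(x)=\lambda x-1\{C_n\langle x,\varphi(Z_n)\rangle<1\}\,C_n\varphi(Z_n).$$

Put $v_n=\sup_A|P(Y_{n+1}\in A)-P(Y_n\in A)|$.

**THEOREM 4.1.** *Assume* (1.2), *and use* (2.2) *with $L=\lambda$, $h=1$ and equal weights $p_j$.*

(i) *If the $Y_n$ are identically distributed and the block lengths double, then $\|\hat\theta_n-\theta\|_2=O(n^{-1/2}\log n)$ and $\hat\theta_n\to\theta$ a.s.*

(ii) *If $v_n=O(n^{-b})$ with $b>1/2$, then for block lengths depending only on $b$ we have $\|\hat\theta_n-\theta_n\|\to0$ a.s.*

**PROOF.** The subdifferential of an expectation of uniformly Lipschitz convex functions consists of the expectations of measurable selections of their subdifferentials. Hence there is a subgradient $s_n(y)$ of the hinge loss at $\theta_n$, of norm at most 1, with $\mathrm Es_n(Y_n)=-\lambda\theta_n$. Put $\Gamma_n=s_n(Y_n)+\lambda\theta_n$. Monotonicity of subgradients gives (1.3) with $B=2$. Remark (3) gives (C) with $\mathcal F_0=\mathcal A$, and $\delta_i=O(N_i^{-1/2}\log N_i)$. So (i) follows from Theorem 3.1.

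The vector $\mathrm Es_n(Y_{n+1})+\lambda\theta_n$ is a subgradient of $F_{n+1}$ at $\theta_n$, and its norm is at most $2v_n$. By strong convexity, $\|\theta_{n+1}-\theta_n\|\le2v_n/\lambda$. Choose $a>1$ with $a/(1+a)<b$, and let $N_i$ be the least power of two above $2^{11}i^a$. Then $\sum\delta_i^2<\infty$ and $N_i\Delta_i=O(i^{a-b(1+a)})\to0$. Case (b) of Theorem 3.1 gives (ii). ∎

No condition between the past and the future of the training sequence has been used.

**II. Recovering a function from errors with long memory.** Let $\varphi_n\in\mathbb R^d$, $\|\varphi_n\|\le1$, be the values of $d$ given functions at a non-random input. The outputs are $\beta_n=\langle\theta,\varphi_n\rangle+\epsilon_n$. Let $\psi(s)=s+\psi_0(s)$, where $\psi_0$ is bounded and non-decreasing. For example, $\psi_0=\operatorname{sign}$ corresponds to a sum of squared and absolute errors. Take

$$\Phi_n(x)=-\psi(\beta_n-\langle x,\varphi_n\rangle)\,\varphi_n .$$

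**THEOREM 4.2.** *Suppose that the following hold for some power of two $h$, some $\lambda>0$, $C<\infty$ and $1/2<\gamma<1$.*

(i) $\sum_{t=s+1}^{s+h}\varphi_t\varphi_t^{\mathrm T}\ge h\lambda I$ *for all $s\ge0$.*

(ii) $\mathrm E\psi(\epsilon_t)=0$ *and* $|\mathrm E\psi(\epsilon_s)\psi(\epsilon_t)|\le C(1+|t-s|)^{2\gamma-2}$ *for all $s,t$.*

*Then* (2.2), *with $L=1$, doubling blocks and $p_j$ proportional to $2^{j(\gamma-1/2)}$, satisfies $\|\hat\theta_n-\theta\|_2=O(n^{\gamma-1})$ and $\hat\theta_n\to\theta$ a.s.*

**PROOF.** Take $\mathcal F_0=\mathcal A$, $\Gamma_n=-\psi(\epsilon_n)\varphi_n$ and $\Lambda_n=\varphi_n\varphi_n^{\mathrm T}$. Monotonicity of $\psi_0$ gives (B1), and (i) is (B3). Condition (B2) holds with $B_n=|\psi(\epsilon_n)|+2\sup|\psi_0|$. Summing the covariances in (ii) gives (C) with $\sigma(m)=Bm^\gamma$ for a large $B$. Remark (4) now gives both assertions. ∎
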